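\documentclass[amsmath,amssymb,onecolumn,notitlepage,nofootinbib,11pt]{revtex4-1}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\Vert{#1}\Vert}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{A short proof that gradient descent globally solves non-resonant physical design problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Designing a physical device often amounts to minimizing a convex function of a field that depends non-linearly on the design. Trivedi showed that gradient descent solves large problems of this kind globally, provided that the initial gradient is large and the iterates are non-resonant. I give a short, self-contained proof of this theorem. The error of the output obeys an exact scalar recursion, and a single inequality, which involves the inverse of the physics matrix only at the initial design, controls its coefficient. The proof also gives more: the conditions $\alpha>1/4$ and $\gamma<3\alpha$ on the scaling exponents relax to $\alpha>0$, and larger steps are allowed.
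\end{abstract}
\maketitle

\section{Introduction}
In photonics and other areas of engineering, a device is commonly modelled by a linear system whose matrix depends affinely on the design parameters \cite{molesky}. The adjoint method makes gradients of the device performance cheap to compute \cite{giles}, so such devices are usually designed by local optimization. Since the problem is non-convex, it is not obvious that the outcome should be close to the best possible design.

One can test a given design against a bound obtained from duality or convex relaxation \cite{angeris,gertler}. Trivedi \cite{trivedi} instead analyzed gradient descent itself, and proved that it approaches the global optimum in polynomially many steps if the problem obeys certain scaling conditions and the fields stay small at the iterates. That proof, the only one I know of, rests on six lemmas besides the gradient formula. It bounds the inverse of the perturbed physics matrix, expands the decrease of the cost into a main term and two error terms, estimates the three separately, and applies a Polyak--\L{}ojasiewicz inequality. General criteria for convergence from a good initial point are also available \cite{oymak,chizat,chatterjee}. They require control of derivatives on a whole ball, and so do not apply directly when the fields are bounded only at the iterates.

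In this paper, I derive Trivedi's theorem from the resolvent identity and one induction. There are two simplifications. First, I measure the design in the $l^2$ norm and the field multiplying it in the $l^\infty$ norm, the reverse of the choice in Ref.~\cite{trivedi}. Non-resonance then bounds the change in the fields directly, and no perturbed inverse has to be estimated. Second, I follow the scalar output of the system instead of the cost. The output satisfies an exact recursion, so there are no error terms.

The overall strategy is familiar from the theory of wide neural networks \cite{du,oymak,chizat} and is also that of Ref.~\cite{trivedi}: geometric decay of the error keeps the parameters near their initial values, which in turn sustains the decay. Exact recursions for the residual are used for least-squares problems by Oymak and Soltanolkotabi \cite{oymak}.

\section{Notation}
I write $\norm{v}_p$ for the $l^p$ norm of a vector, with $\norm{v}=\norm{v}_2$, and $\norm{A}_p$ for the induced norm of a matrix. The entrywise product of two vectors is $u\odot v$. It satisfies
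\begin{equation}\label{eq:holder}
\norm{u\odot v}\leq\norm{u}\,\norm{v}_\infty .
\end{equation}
The symbols $O,\Omega,\Theta$ refer to the limit $n\to\infty$, and a quantity is $O(n^{o(1)})$ if it is $O(n^\beta)$ for every $\beta>0$.

\section{Summary of results}
I begin by recalling the setting of Ref.~\cite{trivedi}.

\begin{definition}
Let $A\in\mathbb{R}^{n\times n}$, $B\in\mathbb{R}^{n\times m}$, $b,c\in\mathbb{R}^n$ and $f:\mathbb{R}\to\mathbb{R}$. The \emph{physical system} $\varphi\equiv(A,B,b)$ has as its domain $\dom(\varphi)$ the designs $\theta\in\mathbb{R}^m$ for which $A+\diag(B\theta)$ is invertible. The state, adjoint state and output of such a design are
\[
x(\theta)=(A+\diag(B\theta))^{-1}b,\qquad a(\theta)=(A+\diag(B\theta))^{-\tp}c,\qquad y(\theta)=c^\tp x(\theta).
\]
The \emph{physical design problem} $(f,c,\varphi)$ is to minimize $f(y(\theta))$ over $\dom(\varphi)$.
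\end{definition}

A \emph{run} of gradient descent with step size $\eta>0$ and length $T\geq1$ consists of the designs
\[
\theta_0=0,\qquad \theta_{t+1}=\theta_t-\eta\,\nabla(f\circ y)(\theta_t)\qquad(0\leq t<T).
\]
It \emph{fails} if one of them lies outside $\dom(\varphi)$. A \emph{family} $\mathcal{F}$ contains one problem $(f,c_n,\varphi_n\equiv(A_n,B_n,b_n))$ for each state size $n$, all with the same $f$. Given a run for each $n$, I denote its iterates by $\theta_{n,t}$, and the three maps above by $x_n,a_n,y_n$.

\begin{definition}\label{def:conditions}
A family satisfies the \emph{$(\alpha,\gamma)$-asymptotic convergence conditions} when
\begin{itemize}
\item[(a)] $f$ is $\mu$-strongly convex and $f'$ is $L$-Lipschitz, so that $f$ has a minimum $f^*=f(y^*)$,
\item[(b)] $\norm{A_n^{-1}}_2\leq O(n^\gamma)$,
\item[(c)] $\norm{B_n}_p\leq O(1)$ for $p=1,2,\infty$,
\item[(d)] $\norm{b_n}_p\leq O(1)$ for $p=1,\infty$,
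\item[(e)] $\norm{c_n}_p\leq O(1)$ for $p=1,\infty$,
\item[(f)] $\norm{B_n^\tp(a_n(0)\odot x_n(0))}^2\geq\Omega(n^{\alpha+\gamma})$,
\item[(g)] $|y_n(0)|\leq O(1)$.
\end{itemize}
\end{definition}
Conditions (c)--(e) will be used only through $\norm{B_n}_2,\norm{b_n}\leq O(1)$.

\begin{definition}
Runs of lengths $T_n$ on the problems of a family are \emph{non-resonant} if
\[
\max_{1\leq t\leq T_n}\max\big\{\norm{x_n(\theta_{n,t})}_\infty,\ \norm{a_n(\theta_{n,t})}_\infty\big\}\leq O(n^{o(1)}).
\]
\end{definition}
Ref.~\cite{trivedi} asks for this bound along every sequence that selects one iterate with $t\geq1$ from each run. Selecting the worst iterate shows that the two requirements are the same.

The result that I prove is the following.

\begin{theorem}\label{thm:main}
Let $\mathcal{F}$ satisfy the $(\alpha,\gamma)$-asymptotic convergence conditions with $\alpha>0$. Consider runs of any lengths $T_n$, with step sizes $\eta_n\leq O(n^{-2\gamma-\delta})$ for some $\delta>0$, that do not fail and are non-resonant. Then, for all sufficiently large $n$ and all $0\leq t\leq T_n$,
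\begin{equation}\label{eq:main}
f(y_n(\theta_{n,t}))-f^*\leq C\exp\big(-\kappa\,\eta_n n^{\alpha+\gamma}\,t\big),
\end{equation}
where $C\geq1$ and $\kappa>0$ depend only on $\mathcal{F}$.
\end{theorem}

Trivedi's theorem is the special case of one particular step size.

\begin{corollary}[Theorem 1 of Ref.~\cite{trivedi}]\label{cor:trivedi}
Let $\mathcal{F}$ satisfy the $(\alpha,\gamma)$-asymptotic convergence conditions with $\alpha>1/4$ and $\gamma<3\alpha$, and fix $\varepsilon\in(0,1/2]$. Consider runs with
\[
\eta_n=\Theta(n^{\alpha-3\gamma-1}),\qquad T_n=\Theta\big(n^{1-2(\alpha-\gamma)}\log(\varepsilon^{-1})\big),
\]
where the constant factor in $T_n$ is sufficiently large, independently of $\varepsilon$. If the runs do not fail and are non-resonant, then $f(y_n(\theta_{n,T_n}))-f^*\leq\varepsilon$ for all sufficiently large $n$.
\end{corollary}

The statement in Ref.~\cite{trivedi} displays only the upper bound on $\eta_n$. The matching lower bound is implicit in its count of steps, and is necessary, since arbitrarily small steps make arbitrarily little progress. Theorem~\ref{thm:main} covers smaller steps as well, with $T_n$ increased in proportion.

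Theorem~\ref{thm:main} also permits larger steps. With $\eta_n=n^{-2\gamma-\delta}$, non-resonant runs reach accuracy $\varepsilon$ in $O(n^{\gamma-\alpha+\delta}\log(\varepsilon^{-1}))$ steps. For $\alpha=\gamma=1/2$, the exponents of the Gaussian ensemble in Ref.~\cite{trivedi}, this replaces a factor $n$ by $n^\delta$.

\section{Detailed Proofs}
\subsection{Convergence of gradient descent}
The only lemma needed records two consequences of the resolvent identity. Part (a) is standard, and also occurs in the proof of lemma 4 of Ref.~\cite{trivedi}. Part (b) contains the choice of norms described in the introduction.

\begin{lemma}\label{lem:resolvent}
Suppose that $A$ is invertible, and let $\rho=\norm{A^{-1}}_2\norm{B}_2$. For all $\theta,\theta'\in\dom(\varphi)$,
\begin{itemize}
\item[(a)] $y(\theta')-y(\theta)=-(\theta'-\theta)^\tp B^\tp\big(a(\theta)\odot x(\theta')\big)$,
\item[(b)] $\norm{x(\theta)-x(0)}\leq\rho\norm{\theta}\,\norm{x(\theta)}_\infty$ and $\norm{a(\theta)-a(0)}\leq\rho\norm{\theta}\,\norm{a(\theta)}_\infty$.
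\end{itemize}
\end{lemma}
\emph{Proof}: Subtracting the linear systems for $x(\theta)$ and $x(\theta')$ gives
\[
x(\theta')-x(\theta)=-(A+\diag(B\theta))^{-1}\big[(B(\theta'-\theta))\odot x(\theta')\big].
\]
Multiplying by $c^\tp$ proves (a). Applying the same identity to the pair $(0,\theta)$ and using Eq.~\eqref{eq:holder} proves (b) for $x$. Replacing $(A,b)$ by $(A^\tp,c)$ proves it for $a$. $\square$

\medskip
Since $x$ is continuous on the open set $\dom(\varphi)$, part (a) includes the adjoint formula $\nabla y(\theta)=-B^\tp(a(\theta)\odot x(\theta))$.

\medskip
\noindent\textbf{Theorem \ref{thm:main} (Restated)} \emph{Let $\mathcal{F}$ satisfy the $(\alpha,\gamma)$-asymptotic convergence conditions with $\alpha>0$, and let $\delta>0$. Runs with $\eta_n\leq O(n^{-2\gamma-\delta})$ that do not fail and are non-resonant satisfy Eq.~\eqref{eq:main} for all sufficiently large $n$ and all $0\leq t\leq T_n$, with $C$ and $\kappa$ depending only on $\mathcal{F}$.}

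\medskip
\noindent\emph{Proof}: I drop the index $n$, so that subscripts now count steps. Put $x_t=x(\theta_t)$, $a_t=a(\theta_t)$ and
\[
e_t=y(\theta_t)-y^*,\qquad u_{r,s}=B^\tp(a_r\odot x_s),\qquad \sigma=\norm{u_{0,0}}.
\]
Conditions (f) and (g) say that $\sigma^2\geq\Omega(n^{\alpha+\gamma})$ and $|e_0|\leq O(1)$. Since $f'(y^*)=0$, condition (a) gives $f'(y(\theta_t))=h_te_t$ for some $h_t\in[\mu,L]$. By lemma~\ref{lem:resolvent}(a), a step of gradient descent is therefore exactly
\begin{equation}\label{eq:recursion}
\theta_{t+1}=\theta_t+\eta h_te_t\,u_{t,t},\qquad
e_{t+1}=\big(1-\eta h_t\,u_{t,t}^\tp u_{t,t+1}\big)e_t .
\end{equation}
The aim is to show that $u_{t,t}^\tp u_{t,t+1}$ stays close to $\sigma^2$. Let $M_t=\max\{\norm{x_t}_\infty,\norm{a_t}_\infty\}$ and $K=\rho\norm{B}_2\max_{0\leq t\leq T}M_t^2$. Writing
\[
a_r\odot x_s-a_0\odot x_0=(a_r-a_0)\odot x_s+a_0\odot(x_s-x_0)
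\]
and using Eq.~\eqref{eq:holder} and lemma~\ref{lem:resolvent}(b), I obtain
\begin{equation}\label{eq:drift}
\norm{u_{r,s}-u_{0,0}}\leq K\big(\norm{\theta_r}+\norm{\theta_s}\big)\qquad(0\leq r,s\leq T).
\end{equation}

\emph{Sizes of $K$ and $\sigma$.} Non-resonance bounds $M_t$ for $t\geq1$. To include $t=0$, note that $\sigma\leq\rho\norm{b}M_0$ by Eq.~\eqref{eq:holder}, and that $\norm{\theta_1}\leq\eta L|e_0|\sigma$. Lemma~\ref{lem:resolvent}(b) then gives
\[
M_0\leq M_1+\rho\norm{\theta_1}M_1\leq M_1+O(\eta\rho^2M_1)\,M_0 .
\]
Since $\eta\rho^2\leq O(n^{-\delta})$ and $M_1\leq O(n^{o(1)})$, it follows that $M_0\leq2M_1$ for large $n$. Hence $\eta\sigma^2\leq O(n^{o(1)-\delta})$ and $K/\sigma^2\leq O(n^{o(1)-\alpha})$. Both tend to zero, so for large $n$
\begin{equation}\label{eq:small}
\eta L\sigma^2\leq\frac23,\qquad \frac{4KL|e_0|}{\mu\sigma^2}\leq\frac16 .
\end{equation}

\emph{Induction.} I claim that $|e_t|\leq q^t|e_0|$ for $0\leq t\leq T$, where $q=1-\eta\mu\sigma^2/2\in(0,1)$. This is trivial for $t=0$. Suppose that it holds up to some $t<T$, and let
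\[
D=\max_{0\leq r,s\leq t+1}\norm{u_{r,s}-u_{0,0}} .
\]
Summing the steps in Eq.~\eqref{eq:recursion} shows that, for every $s\leq t+1$,
\[
\norm{\theta_s}\leq\eta L(\sigma+D)\sum_{j=0}^{t}q^j|e_0|\leq\frac{2L|e_0|}{\mu\sigma^2}(\sigma+D).
\]
Eqs.~\eqref{eq:drift} and \eqref{eq:small} now give $D\leq(\sigma+D)/6$, that is, $D\leq\sigma/5$. Consequently
\[
\big|u_{t,t}^\tp u_{t,t+1}-\sigma^2\big|\leq2\sigma D+D^2\leq\sigma^2/2 .
\]
The factor multiplying $e_t$ in the recursion for $e_{t+1}$ thus lies between $1-3\eta L\sigma^2/2\geq0$ and $q$, which proves the claim for $t+1$.

Finally, since $f'$ is $L$-Lipschitz and vanishes at $y^*$,
\[
f(y(\theta_t))-f^*\leq\frac L2e_t^2\leq\frac L2e_0^2\exp(-\mu\eta\sigma^2t).
\]
With $|e_0|\leq O(1)$ and $\sigma^2\geq\Omega(n^{\alpha+\gamma})$, this is Eq.~\eqref{eq:main}. $\square$

\subsection{The number of steps}
\noindent\emph{Proof of corollary~\ref{cor:trivedi}}: Since $T_n$ is a positive integer, its exponent $1-2(\alpha-\gamma)$ is non-negative.\footnote{This is implicit in the statement of Ref.~\cite{trivedi}, whose lemma 7 even assumes $\norm{a_0}_\infty\leq O(n^{o(1)})$, which forces $\alpha\leq\gamma$. A count that tends to zero cannot in general be rounded up to one step. For example, take $A=\diag(1/n,-1/n,1,\dots,1)$, $B=I$, $b=c=(1,1,0,\dots,0)^\tp$ and $f(y)=(y-1)^2/2$, so that $(\alpha,\gamma)=(3,1)$. One step of size $1/n$ gives a non-resonant design whose cost tends to $1/2$.} Hence $\alpha-3\gamma-1\leq-2\gamma-1/2$, and theorem~\ref{thm:main} applies with $\delta=1/2$. The powers of $n$ in $\eta_nn^{\alpha+\gamma}T_n$ cancel, so a large enough constant factor in $T_n$ ensures
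\[
\kappa\,\eta_nn^{\alpha+\gamma}T_n\geq(1+\log_2C)\log(\varepsilon^{-1}).
\]
As $\varepsilon\leq1/2$, the right side of Eq.~\eqref{eq:main} at $t=T_n$ is then at most $\varepsilon$. $\square$

\section{Conclusion and open problems}
For small enough steps, the convergence of a non-resonant run comes down to one comparison: the squared initial gradient $\sigma^2\geq\Omega(n^{\alpha+\gamma})$ must dominate the rate $K\leq O(n^{\gamma+o(1)})$ at which the gradient drifts. This is why $\alpha>0$ suffices. The second inequality in Eq.~\eqref{eq:small} is a version of the lazy-training criterion of Chizat, Oyallon and Bach \cite{chizat}, with $K$ in place of a bound on the Hessian. The proof evaluates the system only at the iterates, so it is unaffected by resonant or singular designs that lie nearby.

As in the original theorem, non-resonance and the absence of failure are hypotheses, and it is natural to ask for which exponents they follow from conditions on the initial design. Theorem 2 of Ref.~\cite{trivedi} deduces non-resonance when $\alpha>1/2$ and the entries of $A_n^{-1}$ are uniformly $O(n^{o(1)})$, but these two assumptions cannot hold together. Indeed, the second gives $M_0\leq O(n^{o(1)})$ by conditions (d) and (e). The bounds $\sigma\leq\rho\norm{b}M_0$ and $\sigma\leq\norm{B}_2\sqrt n\,M_0^2$ then give $\alpha\leq\gamma$ and $\alpha+\gamma\leq1$, so that $\alpha\leq1/2$. A second question concerns the random ensembles of Ref.~\cite{trivedi}, which I have not revisited. Conditions (f) and (g) are verified there in expectation, and it would be useful to have convergence guarantees that hold with high probability.

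\end{document}
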